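\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Play in Blackwell Games Is Uncomputable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blackwell's theorem gives a criterion for approachability and an algorithm that achieves it. We show that neither survives the passage to the discounted criterion of Markov decision processes (MDPs). For every rational discount factor we construct one finite matrix with entries in $\Q^2$ such that 1) the payoff bound $(1,1)$ can be guaranteed, but not by any computable strategy, 2) it is undecidable which bounds can be guaranteed, and 3) locating the best bounds to a given number of bits is NP-hard. The game has no states, and two payoff coordinates are the fewest possible. The same holds for undiscounted approachability at rate $1/K$ and for regret against two swap rules. It follows that an orthant can be approachable in an MDP with an adversary although no algorithm approaches it. It also follows that the uninformed player of a discounted Aumann--Maschler game with two types may have no computable optimal strategy.
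\end{abstract}

\section{Introduction}

Repeated decisions under uncertainty are the subject of two classical theories. Markov decision processes (MDPs) \cite{puterman} evaluate a policy by its expected, usually discounted, return, and dynamic programming finds an optimal policy exactly. Blackwell approachability \cite{blackwell} allows vector payoffs and an adversary, and evaluates long-run averages. It is just as constructive. A closed convex set is approachable exactly when every halfspace containing it is, and a projection rule then approaches it. Regret matching \cite{hart} is the best known instance, and approachability and no-regret learning reduce to each other \cite{abernethy}.

Li, Peng and Zhu \cite{li} joined the two theories by attaching a Blackwell game to a discounted MDP. They proposed extending this approach to adversarial and multi-agent environments. For a scalar adversarial reward in an episodic MDP, optimal regret rates are now known \cite{litsuchiya}. The more basic question is whether Blackwell's theorem itself extends. Is there a criterion for the vector payoffs that can be guaranteed against an adversary in an MDP, and an algorithm that guarantees them?

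Earlier work gives partial positive answers. Approachability extends to stochastic games under conditions of ergodic type \cite{shimkin,milman}. For a class of absorbing games, necessary conditions and sufficient conditions are given in \cite{flesch}. Closest to our work, Kamble, Loiseau and Walrand \cite{kamble} describe the guarantees of a discounted vector game as the fixed point of a set-valued Bellman operator, and they approximate it. Mayberry's example \cite{mayberry} shows that the corresponding value function can have a dense set of kinks. Nevertheless, Brenguier and Forejt \cite{brenguier} proved that the exact problem is decidable for two discounted objectives in turn-based stochastic games, with any number of states.

The published negative results we know of rely on features that a matrix game lacks. These are states together with a ban on randomization \cite{chen}, a hidden state that moves \cite{madani}, infinitely many actions \cite{rabin}, or a specially programmed opponent \cite{nachbar}.

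In this paper we answer the question negatively in the smallest possible setting: one state, two payoff coordinates and unrestricted randomization. Our contributions are as follows. 1) We construct a fixed game in which every optimal strategy is uncomputable, the guarantees are undecidable, and computing them to high precision is NP-hard. 2) We deduce the first two statements for long-run approachability in MDPs with an adversary, and for the repeated games with incomplete information of Aumann and Maschler \cite{aumann}. 3) We show that regret against two swap rules is already this hard, while external regret at discount factor $1/2$ can be minimized exactly. To our knowledge, none of these impossibility results was known for repeated games.

Section~\ref{sec:back} gives the definitions. Section~\ref{sec:main} builds a Blackwell game from an MDP and proves Theorem~\ref{thm:main}. Section~\ref{sec:cons} derives the consequences, and Section~\ref{sec:end} concludes.

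\section{Background}\label{sec:back}

\subsection{Markov Decision Process}

We use an MDP with finite state set $\mathcal S$, finite action set $\mathcal A$ and transition kernel $\PP$. A \emph{plan} is a word $w\in\mathcal A^*$, executed without observing the state. Given terminal rewards $V_{s,\emptyset}$, the values of plans satisfy
\begin{equation}\label{eq:bellman}
V_{s,aw}=\sum_{j\in\mathcal S}\PP(j|s,a)\,V_{j,w}.
\end{equation}

\subsection{Blackwell Approachability}

A \emph{finite Blackwell game} has a finite set $\mathcal I$ of rows, a finite set $\mathcal J$ of columns, and payoffs $u(\alpha,b)\in\Q^D$, which Player 1 wants to be small. In round $k$, Player 1 chooses $x_k\in\Delta(\mathcal I)$ and Player 2 chooses $b_k\in\mathcal J$. We extend $u$ linearly in $x$. A \emph{strategy} of Player 1 maps each history $b_1\dots b_{k-1}$ to $x_k$. Vector inequalities are coordinatewise, and $d$ is the distance in the maximum norm.

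\begin{definition}[Guarantee]\label{def:g}
Let $\gamma\in(0,1]$ be rational. A strategy \emph{guarantees} $v\in\R^D$ if, for every sequence of columns,
\begin{align*}
\textstyle\sum_{k\ge1}\gamma^{k-1}u(x_k,b_k)&\le v &&(\gamma<1),\\
\textstyle\sum_{k=1}^K u(x_k,b_k)&\le v\ \text{ for all }K\ge1 &&(\gamma=1).
\end{align*}
Let $\G$ be the set of vectors that can be guaranteed, and let $R(v)=\inf\{c: v+c\one\in\G\}$.
\end{definition}

For $\gamma=1$, guaranteeing $\one$ means that the average payoff $\bar u_K$ satisfies $d(\bar u_K,\R^D_-)\le1/K$ for all $K$. For $D=1$, the set $\G$ and an optimal strategy are found by solving one matrix game.

If a strategy guarantees $v$ and begins with $x$, then after column $b$ its continuation guarantees the \emph{residual}
\begin{equation}\label{eq:res}
v_b=\bigl(v-u(x,b)\bigr)/\gamma .
\end{equation}

\begin{lemma}\label{lem:closed}
$\G$ is closed, and $\Q^D\setminus\G$ is recursively enumerable (r.e.).
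\end{lemma}

\begin{proof}
For $\gamma<1$, a strategy guarantees $v$ exactly when, for every $K$, all its $K$-round sums are at most $v+\gamma^K\|u\|_\infty(1-\gamma)^{-1}\one$. So for every $\gamma$, a guarantee is an effective list of non-strict rational linear inequalities, each in finitely many variables. The space of strategies is compact. Hence $\G$ is closed, and $v\notin\G$ exactly when some finite sublist is infeasible. Linear programming detects this.
\end{proof}

For $\gamma<1$, the set $\G$ is unchanged if rows $\alpha_k$ are sampled and observed, both players react to the full history, and payoffs are expectations. A strategy as above keeps its guarantees, since $\E u(\alpha_k,b_k)=\E u(x_k,b_k)$. Conversely, a behavior strategy has a \emph{reduction}, which maps $b_1\dots b_{k-1}$ to the law of $\alpha_k$ against these fixed columns. The reduction has the same expected payoff against every fixed column sequence, so it inherits every guarantee.

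Regret minimization is a special case. Given rewards $r(\alpha,b)$ and \emph{swap rules} $\phi_1,\dots,\phi_D:\mathcal I\to\mathcal I$, put
\begin{equation}\label{eq:regret}
u_i(\alpha,b)=r(\phi_i(\alpha),b)-r(\alpha,b).
\end{equation}
Then $R(0)$ is the minimax regret. The constant rules give the external regret game used in \cite{li}.

\subsection{Computability}

\begin{definition}[Computable Strategy]
A strategy is \emph{computable} if some algorithm, given a history and an integer $j$, outputs the next mixed action within $2^{-j}$.
\end{definition}

The reduction of a computable behavior strategy is computable. So is the reduction of a randomized program that almost surely outputs a row in each round: enumerate its coin tosses until the unfinished runs have probability below $2^{-j}$.

We use three classical facts.
\begin{itemize}
\item Every r.e.\ set $E\subseteq\N$ equals $\{n:\exists m\in\N^l,\ P(n,m)=0\}$ for some $l$ and some integer polynomial $P$ \cite{matiyasevich}.
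\item There are disjoint r.e.\ sets $E_0,E_1\subseteq\N$ such that no decidable set contains $E_0$ and avoids $E_1$ \cite{rogers}.
\item It is NP-complete to decide, for positive integers $n_1,n_2,n_3$ in binary, whether $n_1X^2+n_2Y=n_3$ has a solution in positive integers \cite{manders}.
\end{itemize}

\section{An Uncomputable Blackwell Game}\label{sec:main}

We first build an MDP whose plans evaluate polynomials, and then a Blackwell game that simulates this MDP. The game has no states, so its only memory is the residual \eqref{eq:res}. We arrange that the relevant residuals lie near a parabola. The position along the parabola records a state and a plan, and the height records the value of the plan.

Three ingredients are borrowed. Describing play by promised payoffs goes back to \cite{aps}. Turning integer matrices into stochastic ones is standard for probabilistic automata \cite{turakainen}. Words were encoded in self-affine sets for undecidability proofs in \cite{dube}. The new step is to enforce such an encoding with a single matrix and two coordinates (Lemmas~\ref{lem:defect} and~\ref{lem:main}).

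\subsection{Polynomial MDP: Encoding Arithmetic}

Take $E_0,E_1$ as above, and let $E_2$ be the halting set. Let $P_i(n_1,m)$ define $E_i$ for $i=0,1,2$, and let
\[
P_3=n_1(m_1+1)^2+n_2(m_2+1)-n_3 .
\]
Regard all four as polynomials in $\nu=(n,m)\in\N^3\times\N^l$. With an additional real variable $\tau$, put
\[
F_i=\begin{cases}1+\tau-2P_i^2,& i=0,1,\\ 1-P_i^2,& i=2,3.\end{cases}
\]
We say that $\tau$ \emph{passes test $i$ at $n$} if $F_i(n,m,\tau)\le0$ for all $m\in\N^l$. If $P_i(n,\cdot)$ has no root, every $\tau\in[-1,1]$ passes. If it has a root, then for $i=0,1$ exactly the numbers $\tau\le-1$ pass, and for $i=2,3$ none does.

\emph{Actions.} For each coordinate of $\nu$ and each bit, there is an action that doubles the coordinate and adds the bit. It is an \emph{input action} if the coordinate belongs to $n$, and a \emph{witness action} otherwise. Put $\nu(\emptyset)=0$ and $\nu(aw)=a(\nu(w))$, and let $n(w)$ be the $n$-part of $\nu(w)$. An \emph{input plan} uses only input actions, and a \emph{witness plan} only witness actions. Every $n$ equals $n(w)$ for an input plan $w$. Every $(n,m)$ then equals $\nu(\hat ww)$ for a witness plan $\hat w$. The lengths of these plans are the bit lengths of $n$ and $m$.

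\emph{Polynomial states.} These are the zero polynomial $Z$, the polynomials $F_0,\dots,F_3$, and all signed monomials $\pm\nu^\beta$ and $\pm\tau\nu^\beta$ with $|\beta|\le\max_i\deg F_i$. Substituting $a(\nu)$ for $\nu$ in a polynomial state gives a nonnegative integer combination of signed monomials. So for a large integer $C$ there are rational probabilities, supported on polynomial states, such that
\[
s(a(\nu),\tau)=C\sum_j\PP(j|s,a)\,j(\nu,\tau).
\]
Any unused probability goes to $Z$. With terminal reward $V_{s,\emptyset}(\tau)=s(0,\tau)$, induction in \eqref{eq:bellman} gives
\begin{equation}\label{eq:poly}
V_{s,w}(\tau)=C^{-|w|}\,s(\nu(w),\tau).
\end{equation}

\emph{Control states.} We add four test states $T_0,\dots,T_3$ and a choice state $\star$. Under every action, $T_i$ moves to $Z$, and $\star$ moves to $T_0$ or $T_1$ with equal probability. Their terminal rewards are zero, so all their values are zero.

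Each $V_{s,w}$ is affine in $\tau$. Its two coefficients are bounded uniformly in $w$, because \eqref{eq:bellman} takes averages.

\subsection{Induced Game: Storing Values on a Parabola}

Number the actions $1,\dots,A$. Give the states distinct labels $\bar s\in(A+1)\N$, with $\bar\star=0$. Let $N\ge2$ be an integer, to be chosen last. In this subsection, the constants in $O(\cdot)$ depend neither on $N$ nor on any plan.

\subsubsection{Lines}
On a plane with coordinates $(t,y)$, define the invertible affine maps
\begin{align*}
\Theta_c(t,y)&=(t+c,\ y+2ct+c^2),\\
\Lambda_c(t,y)&=\Theta_c(t/N,\ y/N^2).
\end{align*}
They preserve the parabola $y=t^2$. They satisfy $\Theta_c\Theta_{c'}=\Theta_{c+c'}$ and $\Lambda_0\Theta_c=\Theta_{c/N}\Lambda_0$. Write $\Theta_s$ for $\Theta_{\bar s}$, and put $\Phi_\emptyset=\Lambda_0$ and $\Phi_{aw}=\Lambda_a\Phi_w$. For $w=a_1\dots a_L$, the two identities give
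\[
\Theta_s\Phi_w(\tau,\eta)=\Theta_\theta(h\tau,h^2\eta),
\]
where $h=N^{-L-1}$ and $\theta=\bar s+\sum_i a_iN^{1-i}$.

To each pair $(s,w)$ we attach the line
\[
\zeta_{s,w}(\tau)=\Theta_s\Phi_w\bigl(\tau,V_{s,w}(\tau)\bigr),\qquad\tau\in\R .
\]
It is the zero set of the affine function $\ell_{s,w}$ defined by
\begin{equation}\label{eq:ell}
\ell_{s,w}\bigl(\Theta_s\Phi_w(\tau,\eta)\bigr)=N^{-2|w|-2}\bigl(\eta-V_{s,w}(\tau)\bigr).
\end{equation}
The \emph{type} of $(s,w)$ is the integer $c=\bar s+a_1$, or $c=\bar s$ if $w=\emptyset$. It determines $s$ and the first action of $w$, if there is one. Writing $V_{s,w}(\tau)=V^0+V^1\tau$ and using $\theta=c+O(1/N)$, we get
\begin{align}
\ell_{s,w}(t,y)&=y-2\theta t+\theta^2-h^2V^0-hV^1(t-\theta)\nonumber\\
&=y-2ct+c^2+O\bigl((1+|t|)/N\bigr).\label{eq:tangent}
\end{align}

The points $\Phi_w(\tau,V_{s,w}(\tau))$ with $|\tau|\le1$ are bounded uniformly in $s$, $w$ and $N$. Fix a rational box $\mathcal B$ that contains them all.

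\subsubsection{Rows and columns}
We identify $(t,y)$ with the payoff vector
\begin{equation}\label{eq:coord}
(\kappa^2+y+\kappa t,\ \kappa^2+y-\kappa t).
\end{equation}
We also use the two payoff vectors $e_1=(0,M)$ and $e_2=(M,0)$. The integers $\kappa$ and $M$ are chosen below.

The columns are the states, the actions, and two \emph{audit columns} $\bot_1,\bot_2$. A row is specified by a \emph{promise} $z$ and a \emph{continuation} $z'_b$ for each column $b$. Its payoff, computed in payoff coordinates, is
\begin{equation}\label{eq:payoff}
u(\alpha,b)=z-\gamma z'_b .
\end{equation}
The promise and continuations of a mixed action are the corresponding averages. There are three kinds of rows.
\begin{itemize}
\item \emph{Type $\bar s+a$.} The parameters are points $q_j\in\mathcal B$, one for each $j$ with $\PP(j|s,a)>0$. Unless $s=\star$, they must have the same $t$-coordinate. Put
\[
z=\Theta_s\Lambda_a\Bigl(\sum_j\PP(j|s,a)q_j\Bigr),\qquad z'_j=\Theta_jq_j .
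\]
\item \emph{Type $\bar s$.} The parameter is $\tau\in[-1,1]$, restricted to $\tau=0$ if $s=\star$. Put $z=\zeta_{s,\emptyset}(\tau)$.
\item \emph{No type.} There are two rows, with $z=e_1$ and $z=e_2$.
\end{itemize}
Rows of the first two kinds have further continuations when $s$ is a control state. If $s=\star$ and $b$ is an input action, or if $s=T_i$ and $b$ is a witness action, put
\begin{equation}\label{eq:extend}
z'_b=\Theta_s\Lambda_b\Theta_s^{-1}z .
\end{equation}
This map sends $\zeta_{s,w}(\tau)$ to $\zeta_{s,bw}(\tau)$. If $s=T_i$, also put
\begin{equation}\label{eq:link}
z'_{F_i}=\Theta_{F_i}\Theta_{T_i}^{-1}z .
\end{equation}
This map sends $\zeta_{T_i,w}(\tau)$ to $\Theta_{F_i}\Phi_w(\tau,0)$. In every row, $z'_{\bot_i}=e_i$. All continuations not yet specified equal $\zeta_{Z,\emptyset}(0)$.

For each type, the parameters range over a rational polytope, and $z$ and $z'_b$ are affine in them. \emph{The rows of that type are the vertices of this polytope.} The game is therefore finite, and mixing rows of one type realizes exactly the points of its polytope.

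\subsubsection{Constants}
Apart from $e_1$ and $e_2$, all promises and continuations have $(t,y)$-coordinates $O(1)$. By \eqref{eq:tangent}, the coefficients of $\ell_{s,w}$ are $O(1)$ as well. We can therefore choose $\kappa$, independently of $N$, with two properties. First, all promises lie in $\R^2_+$. Second, in payoff coordinates,
\begin{equation}\label{eq:p}
\ell_{s,w}(v)=\langle p_{s,w},v\rangle+\text{const},
\end{equation}
where $p_{s,w}$ is a probability vector with both entries at least $1/4$. Indeed, under \eqref{eq:coord} the function $y-\sigma t$ has linear part $\frac12(1-\sigma/\kappa,\,1+\sigma/\kappa)$. The constants in \eqref{eq:p} are uniformly bounded, so we can next choose $M$ such that $\ell_{s,w}(e_i)\ge1$ always.

For $w=aw'$, the \emph{defect} of a row at $(s,w)$ is
\[
\ell_{s,w}(z)-N^{-2}\sum_j\PP(j|s,a)\,\ell_{j,w'}(z'_j).
\]
For $w=\emptyset$ the sum is omitted, here and below.

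\begin{lemma}\label{lem:defect}
For all large $N$ and every $(s,w)$, the rows having the type of $(s,w)$ have defect $0$. All other rows have defect at least $1/2$.
\end{lemma}

\begin{proof}
Take a row of the same type. If $w=\emptyset$, its promise lies on the line $\zeta_{s,\emptyset}$, so the defect is $0$. If $w=aw'$, abbreviate $\PP_j=\PP(j|s,a)$ and write $q_j=\Phi_{w'}(\tau_j,\eta_j)$. Then
\[
z=\Theta_s\Phi_w\Bigl(\sum_j\PP_j\tau_j,\ \sum_j\PP_j\eta_j\Bigr).
\]
By \eqref{eq:ell}, the defect is a multiple of
\[
\sum_j\PP_jV_{j,w'}(\tau_j)-V_{s,w}\Bigl(\sum_j\PP_j\tau_j\Bigr).
\]
If $s\ne\star$, the $\tau_j$ are equal, and this vanishes by \eqref{eq:bellman}. If $s=\star$, every term vanishes.

Now let $c$ be the type of $(s,w)$. A row of type $c'\ne c$ has $z=(c',c'^2)+O(1/N)$ in $(t,y)$-coordinates. By \eqref{eq:tangent},
\[
\ell_{s,w}(z)=(c-c')^2+O(1/N)\ge1-O(1/N).
\]
The two rows without a type have $\ell_{s,w}(z)\ge1$. In both cases the term subtracted in the defect is $O(N^{-2})$.
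\end{proof}

Fix such an $N$ with $N^2\ge8/\gamma$. This completes the game.

\subsection{Analysis: Keeping and Auditing Promises}

\subsubsection{What Player 1 can guarantee}

\begin{lemma}\label{lem:keep}
The point $\zeta_{\star,\emptyset}(0)$ lies in $\G$. So does $\zeta_{T_i,w}(\tau)$ whenever $\tau\in[-1,1]$ passes test $i$ at $n(w)$.
\end{lemma}

\begin{proof}
Let $\mathcal P$ consist of $e_1$ and $e_2$, the points $\zeta_{T_i,w}(\tau)$ in the statement, all points $\zeta_{\star,w}(0)$, and all points $\zeta_{s,w}(\tau)$ with $s$ polynomial and $|\tau|\le1$. We claim that each point of $\mathcal P$ is the promise of a mixed action, every continuation of which is at least some point of $\mathcal P$.

For $e_i$, use its own row. For $\zeta_{s,\emptyset}(\tau)$, use type $\bar s$ with parameter $\tau$. For $\zeta_{s,aw'}(\tau)$ with $s\ne\star$, use type $\bar s+a$ with $q_j=\Phi_{w'}(\tau,V_{j,w'}(\tau))$. The promise is correct by \eqref{eq:bellman}. Each successor $j$ is a polynomial state, so $z'_j=\zeta_{j,w'}(\tau)\in\mathcal P$.

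For $\zeta_{\star,aw'}(0)$, choose $\tau_0=-\tau_1\in\{-1,1\}$ such that $\tau_i$ passes test $i$ at $n(w')$ for $i=0,1$. This is possible because $E_0$ and $E_1$ are disjoint. Take $q_{T_i}=\Phi_{w'}(\tau_i,0)$. The promise is correct, and $z'_{T_i}=\zeta_{T_i,w'}(\tau_i)\in\mathcal P$.

The continuations \eqref{eq:extend} stay in $\mathcal P$, since witness actions do not change $n(w)$. In \eqref{eq:link}, we have $V_{F_i,w}(\tau)\le0$ by \eqref{eq:poly}, because $\tau$ passes the test. So this continuation has the same $t$ as $\zeta_{F_i,w}(\tau)\in\mathcal P$, and a $y$ at least as large. The remaining continuations are $e_1$, $e_2$ and $\zeta_{Z,\emptyset}(0)$. This proves the claim, and also shows that $\mathcal P\subset\R^2_+$.

Starting from $z_1\in\mathcal P$, Player 1 plays the action with promise $z_k$ and then selects $z_{k+1}\in\mathcal P$ with $z_{k+1}\le z'_{b_k}$. By \eqref{eq:payoff}, for every $K$,
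\[
\sum_{k=1}^K\gamma^{k-1}u(x_k,b_k)\le z_1-\gamma^Kz_{K+1}\le z_1.\qedhere
\]
\end{proof}

\subsubsection{What Player 2 can enforce}
The next lemma shows that on each line Player 1 must use rows of the right type and promise exactly the current residual.

\begin{lemma}\label{lem:main}
Let a strategy guarantee $v$ and begin with a mixed action whose promise is $z$. Fix $(s,w)$, with $w=aw'$ or $w=\emptyset$. Let $\xi$ be the weight of that action on rows not of the type of $(s,w)$. Then
\begin{multline}\label{eq:main}
\ell_{s,w}(v)\ge\frac\xi2+\frac{\|v-z\|_1}8\\
+N^{-2}\sum_j\PP(j|s,a)\,\ell_{j,w'}(v_j).
\end{multline}
Consequently, every $\ell_{s,w}$ is nonnegative on $\G$.
\end{lemma}

\begin{proof}
In every row, the $i$th coordinate of $z'_{\bot_i}$ is zero. So $u_i(\alpha,\bot_i)$ is the $i$th coordinate of the promise, which is nonnegative. Since Player 2 can play $\bot_i$ forever, $\G\subset\R^2_+$.

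Put $\delta=v-z$. By \eqref{eq:res} and \eqref{eq:payoff},
\begin{equation}\label{eq:slack}
v_b=z'_b+\delta/\gamma\in\G\qquad\text{for every column }b.
\end{equation}
Taking $b=\bot_1,\bot_2$ gives $\delta\ge0$. By \eqref{eq:p} and \eqref{eq:slack}, the difference between $\ell_{s,w}(v)$ and the last term of \eqref{eq:main} equals the average defect of the rows played, plus
\begin{equation}\label{eq:split}
\Bigl\langle p_{s,w}-\frac1{\gamma N^2}\sum_j\PP(j|s,a)\,p_{j,w'},\ \delta\Bigr\rangle .
\end{equation}
The average defect is at least $\xi/2$ by Lemma~\ref{lem:defect}. Both entries of the first vector in \eqref{eq:split} are at least $1/4-1/8$. This proves \eqref{eq:main}. Since $v_j\in\G$, nonnegativity follows by induction on $|w|$.
\end{proof}

\begin{lemma}\label{lem:test}
There is a constant $\rho>0$ such that, for every $i$, every input plan $w$, every witness plan $\hat w$ and every $\tau\in\R$,
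\[
d\bigl(\zeta_{T_i,w}(\tau),\G\bigr)\ge\rho^{|\hat ww|+1}F_i\bigl(\nu(\hat ww),\tau\bigr).
\]
In particular, if $\zeta_{T_i,w}(\tau)\in\G$, then $\tau$ passes test $i$ at $n(w)$.
\end{lemma}

\begin{proof}
Let $b$ be a witness action or the column $F_i$. Let $\Psi_b$ be the corresponding affine map in \eqref{eq:extend} or \eqref{eq:link}, for $s=T_i$. Take any plan $\tilde w$, the point $\zeta=\zeta_{T_i,\tilde w}(\tau)$ and any $v\in\G$, and put $\epsilon=\|v-\zeta\|_\infty$.

By \eqref{eq:p}, $\ell_{T_i,\tilde w}(v)\le\epsilon$. Lemma~\ref{lem:main} then gives $\xi\le2\epsilon$ and $\|v-z\|_1\le8\epsilon$. By \eqref{eq:slack},
\[
v_b-\Psi_b\zeta=\frac{v-z}\gamma+(z'_b-\Psi_bz)+(\Psi_bz-\Psi_b\zeta).
\]
The middle term is an average over rows, and it vanishes on rows of the right type. It is therefore $O(\xi)$. The other two terms are $O(\epsilon)$. Hence
\[
d(\Psi_b\zeta,\G)\le C'\,d(\zeta,\G),
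\]
where $C'\ge1$ depends only on the game.

Apply this to the letters of $\hat w$ from right to left, and then to the column $F_i$. With $\tilde w=\hat ww$, we reach the point $\Theta_{F_i}\Phi_{\tilde w}(\tau,0)$. By \eqref{eq:poly} and \eqref{eq:ell}, the value of $\ell_{F_i,\tilde w}$ there is
\[
-N^{-2|\tilde w|-2}\,C^{-|\tilde w|}\,F_i(\nu(\tilde w),\tau).
\]
The function $\ell_{F_i,\tilde w}$ is $1$-Lipschitz and nonnegative on $\G$. So the lemma holds with $\rho=1/(CC'N^2)$.
\end{proof}

We can now state and prove the main result.

\begin{theorem}\label{thm:main}
For every rational $\gamma\in(0,1]$ there is a finite Blackwell game with payoffs in $\Q^2$ that has the following properties.
\begin{enumerate}
\item[(a)] $R(0)=1$, and some strategy guarantees $(1,1)$. No computable strategy does.
\item[(b)] It is undecidable whether a given $v\in\Q^2$ lies in $\G$. More precisely, $\Q^2\setminus\G$ is r.e.-complete.
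\item[(c)] Given $v\in\Q^2$ and $j$ in unary, it is NP-hard to compute $R(v)$ within $2^{-j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the game above and divide its payoffs by $\kappa^2$ at the end.

(a) The point $v^\circ=\zeta_{\star,\emptyset}(0)$ is the payoff vector $(\kappa^2,\kappa^2)$. It lies in $\G$ by Lemma~\ref{lem:keep}. The function $\ell_{\star,\emptyset}$ is the mean of the two payoff coordinates minus $\kappa^2$, and it is nonnegative on $\G$. Thus $R(0)=\kappa^2$.

Take any strategy that guarantees $v^\circ$. Suppose that its current residual is $\zeta_{\star,w}(0)$. Then all terms of \eqref{eq:main} vanish. So the strategy uses only rows of the right type, and its promise equals the residual. By \eqref{eq:extend} and \eqref{eq:slack}, an input action $b$ leads to the residual $\zeta_{\star,bw}(0)$.

Given $n_1\in\N$, choose an input plan $w$ with $n(w)=(n_1,0,0)$, and any input action $a$. Let Player 2 play the letters of $aw$ from right to left. The residual becomes $\zeta_{\star,aw}(0)$. The sum in \eqref{eq:main} vanishes here too, so the residuals after the columns $T_0$ and $T_1$ have the form
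\[
v_{T_i}=z'_{T_i}=\zeta_{T_i,w}(\tau_i)\in\G,\qquad i=0,1.
\]
The mixed action played thus has parameters $q_{T_i}=\Phi_w(\tau_i,0)$. Its promise is $\zeta_{\star,aw}((\tau_0+\tau_1)/2)$, which forces $\tau_0+\tau_1=0$. Lemma~\ref{lem:test} now gives
\[
n_1\in E_0\ \Rightarrow\ \tau_0\le-1,\qquad n_1\in E_1\ \Rightarrow\ \tau_0\ge1 .
\]
By \eqref{eq:res}, $\tau_0$ is a known rational affine function of finitely many mixed actions of the strategy. If the strategy were computable, we could find a rational number within $1/2$ of $\tau_0$. Its sign would separate $E_0$ from $E_1$, which is impossible.

(b) For the same $w$, Lemmas~\ref{lem:keep} and~\ref{lem:test} show that the rational point $\zeta_{T_2,w}(0)$ lies outside $\G$ exactly when $n_1\in E_2$. Lemma~\ref{lem:closed} gives the matching upper bound.

(c) Given $n$ of bit length $L$, take an input plan $w$ for $n$ and compute $v=\zeta_{T_3,w}(0)$ in polynomial time. Since $\ell_{T_3,w}(v+c\one)=c$, we have $R(v)\ge0$, and hence $R(v)=d(v,\G)$. If $P_3(n,\cdot)$ has no root, then $R(v)=0$ by Lemma~\ref{lem:keep}. Otherwise it has a root of bit length $O(L)$, and $R(v)\ge2^{-O(L)}$ by Lemma~\ref{lem:test}.
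\end{proof}

One may take $E_0$ and $E_1$ to be the codes of the provable and the refutable sentences of Peano arithmetic. Every optimal strategy of the resulting matrix game then separates these two sets.

\section{Consequences}\label{sec:cons}

\subsection{Approachability in MDPs with an Adversary}

Let the transitions of a finite, fully observed MDP depend on the simultaneous actions of both players. As in \cite{flesch}, we evaluate expected average rewards. A strategy \emph{approaches} $\mathcal D$ if $d(\E\bar u_K,\mathcal D)\to0$ against every strategy of Player 2.

\begin{proposition}
There is such an MDP, with rewards in $\Q^2$ and only one non-absorbing state, in which $(1,1)+\R^2_-$ is approachable but no computable strategy approaches it. In the same MDP, it is undecidable whether $v+\R^2_-$ is approachable for a given $v\in\Q^2$.
\end{proposition}

\begin{proof}
Take the game of Theorem~\ref{thm:main} with $\gamma=1/2$. The initial state has reward zero. After actions $(\alpha,b)$, the process stays there with probability $1/2$. Otherwise it moves to an absorbing state with reward $2u(\alpha,b)$.

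The time of absorption is independent of the actions. So the expected reward in round $k+1$ is the expected discounted payoff of the first $k$ rounds of the matrix game. Hence $\E\bar u_K$ equals the total expected discounted payoff up to $O(1/K)$, uniformly over strategies. A strategy therefore approaches $v+\R^2_-$ exactly when it guarantees $v$.
\end{proof}

Since $\G$ is closed, undecidability persists when the strategy may depend on the horizon and on the accuracy. Blackwell's condition for an orthant is a first-order formula over the reals in the data of the game. Such formulas are decidable \cite{tarski}, so none of them characterizes approachability in this MDP.

\subsection{Repeated Games with Incomplete Information}

In the model of \cite{aumann}, nature draws $i\in\{1,2\}$ once, with prior $p$, and tells only Player 2. The scalar game $u_i$ is then repeated with observed actions. Player 1 minimizes the expected discounted sum. Let $\operatorname{val}(p)$ denote the value.

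\begin{proposition}
For every rational $\gamma\in(0,1)$ there are two rational matrices $u_1,u_2$ for which it is undecidable, given rational $p$ and $c$, whether $\operatorname{val}(p)\le c$. At the uniform prior, the uninformed player has no computable optimal strategy.
\end{proposition}

\begin{proof}
Use the two coordinates of our game, before rescaling. The reduction of a behavior strategy guarantees the vector whose $i$th entry is the best-reply payoff of Player 2 in $u_i$. Conversely, a strategy that guarantees $v$ pays at most $\langle p,v\rangle$. So for positive $p$,
\[
\operatorname{val}(p)=\min_{v\in\G}\langle p,v\rangle .
\]
The minimum exists because $\G$ is a nonempty closed subset of $\R^2_+$.

For an input plan $w$, write $\ell_{T_2,w}(v)=\langle p,v\rangle-c$. By Lemma~\ref{lem:main}, $\operatorname{val}(p)\le c$ exactly when $\G$ meets the line $\zeta_{T_2,w}$. By Lemmas~\ref{lem:keep} and~\ref{lem:test}, this happens exactly when $n_1(w)\notin E_2$.

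At the uniform prior, the reduction of an optimal strategy guarantees some $v$ with $\ell_{\star,\emptyset}(v)=0$. By \eqref{eq:main}, $v$ is the promise of the unique row of type $\bar\star$, so $v=v^\circ$. Now apply Theorem~\ref{thm:main}(a).
\end{proof}

\subsection{Regret Minimization}

\begin{proposition}
The game in Theorem~\ref{thm:main} can be chosen to be a regret game \eqref{eq:regret} with two swap rules.
\end{proposition}

\begin{proof}
Before rescaling, add rows $(\alpha,1)$ and $(\alpha,2)$ for each old row $\alpha$, and two more rows $f_1,f_2$. For a large integer $H$, put
\[
r(\alpha,b)=0,\qquad r((\alpha,i),b)=u_i(\alpha,b),
\]
and let $r(f_i,b)$ be $H$ if $b=\bot_i$ and $0$ otherwise. Let $\phi_i$ send each old row $\alpha$ to $(\alpha,i)$, and each new row to $f_i$. On old rows, \eqref{eq:regret} gives the old payoffs, so Lemma~\ref{lem:keep} still holds.

For a new row, define $z_i$ to be its $i$th regret against $\bot_i$, and define $z'_b$ by \eqref{eq:payoff}. The $i$th coordinate of $z'_{\bot_i}$ is then zero. The promise $z$ is $(0,H)$, $(H,0)$ or $(H,H)+O(1)$, so it is nonnegative for large $H$. Against state columns the regrets are $O(1)$, so $z'_j=z/\gamma+O(1)$. As in \eqref{eq:split}, every defect of the row is at least $\|z\|_1/8-O(1)$, which exceeds $1/2$ for large $H$.

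The proofs of Lemmas~\ref{lem:main} and~\ref{lem:test} use nothing else about rows without a type. Theorem~\ref{thm:main} follows as before.
\end{proof}

External regret behaves differently, for an elementary reason.

\begin{proposition}
For external regret, with any number of actions and with $1/\gamma\in\{2,3,\dots\}$, membership of rational vectors in $\G$ is decidable. Every rational $v\in\G$ is guaranteed by a computable strategy.
\end{proposition}

\begin{proof}
Scale so that $v$ and the reward vectors $r_b=r(\cdot,b)$ are integral. From \eqref{eq:res} and $R(v+c\one)=R(v)-c$, we get
\[
R(v)=\min_x\max_b\Bigl[\gamma R\bigl((v-r_b)/\gamma\bigr)-\langle x,r_b\rangle\Bigr].
\]
Only integer vectors occur as arguments of $R$. We may shift each so that its least coordinate is $0$. We may then truncate its coordinates at an integer $B\ge2\|r\|_\infty/(1-\gamma)$, because the regrets against two actions never differ by more than $B$.

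The result is the system of Shapley equations \cite{shapley} of a finite discounted stochastic game with rational data. Its unique solution and a stationary optimal strategy can be computed exactly, as algebraic numbers, by \cite{tarski}. That strategy guarantees $v+R(v)\one$.
\end{proof}

Thus the equivalence of approachability and external no-regret learning \cite{abernethy} has no exact, computable counterpart at $\gamma=1/2$.

\section{Conclusion}\label{sec:end}

We have shown that a finite Blackwell game with two payoff coordinates can simulate the plans of an MDP, and through them arithmetic. Under discounting there is therefore no decidable criterion for what can be guaranteed, and no algorithm need attain the optimum. The same is true of approachability in expectation in MDPs with an adversary.

These results concern exact or highly precise optimality. For a fixed game and $\gamma<1$, the scheme of \cite{kamble} reaches accuracy $\epsilon$ with a number of linear programs polynomial in $1/\epsilon$. Theorem~\ref{thm:main}(c) rules out time polynomial in $\log(1/\epsilon)$ unless $\mathrm P=\mathrm{NP}$. We make no claim about almost sure approachability or about turn-based games. Our matrix is large, and it remains open how few rows and columns suffice.

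\begin{thebibliography}{99}
\bibitem{puterman} M.~L. Puterman, \emph{Markov Decision Processes}. Wiley, 1994.
\bibitem{blackwell} D.~Blackwell, ``An analog of the minimax theorem for vector payoffs,'' \emph{Pacific J. Math.}, vol.~6, 1956.
\bibitem{hart} S.~Hart and A.~Mas-Colell, ``A simple adaptive procedure leading to correlated equilibrium,'' \emph{Econometrica}, vol.~68, 2000.
\bibitem{abernethy} J.~Abernethy, P.~L. Bartlett, and E.~Hazan, ``Blackwell approachability and no-regret learning are equivalent,'' in \emph{COLT}, 2011.
\bibitem{li} T.~Li, G.~Peng, and Q.~Zhu, ``Blackwell online learning for Markov decision processes,'' arXiv:2012.14043, 2020.
\bibitem{litsuchiya} M.~Li and T.~Tsuchiya, ``Minimax optimal regret bound for adversarial MDPs with unknown transitions,'' arXiv:2611.36511, 2026.
\bibitem{shimkin} N.~Shimkin and A.~Shwartz, ``Guaranteed performance regions in Markovian systems with competing decision makers,'' \emph{IEEE Trans. Automat. Control}, vol.~38, 1993.
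\bibitem{milman} E.~Milman, ``Approachable sets of vector payoffs in stochastic games,'' \emph{Games Econom. Behav.}, vol.~56, 2006.
\bibitem{flesch} J.~Flesch, R.~Laraki, and V.~Perchet, ``Approachability of convex sets in generalized quitting games,'' arXiv:1609.08870, 2016.
\bibitem{kamble} V.~Kamble, P.~Loiseau, and J.~Walrand, ``An approximate dynamic programming approach to repeated games with vector losses,'' arXiv:1603.04981, 2016.
\bibitem{mayberry} J.~P. Mayberry, ``Discounted repeated games with incomplete information,'' in Report ST-116 to the U.S. Arms Control and Disarmament Agency, Mathematica, 1967.
\bibitem{brenguier} R.~Brenguier and V.~Forejt, ``Decidability results for multi-objective stochastic games,'' arXiv:1605.03811, 2016.
\bibitem{chen} T.~Chen, V.~Forejt, M.~Kwiatkowska, A.~Simaitis, and C.~Wiltsche, ``On stochastic games with multiple objectives,'' in \emph{MFCS}, 2013.
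\bibitem{madani} O.~Madani, S.~Hanks, and A.~Condon, ``On the undecidability of probabilistic planning and related stochastic optimization problems,'' \emph{Artificial Intelligence}, vol.~147, 2003.
\bibitem{rabin} M.~O. Rabin, ``Effective computability of winning strategies,'' in \emph{Contributions to the Theory of Games III}, 1957.
\bibitem{nachbar} J.~H. Nachbar and W.~R. Zame, ``Non-computable strategies and discounted repeated games,'' \emph{Economic Theory}, vol.~8, 1996.
\bibitem{aumann} R.~J. Aumann and M.~Maschler, \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
\bibitem{matiyasevich} Y.~Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{rogers} H.~Rogers, \emph{Theory of Recursive Functions and Effective Computability}. McGraw-Hill, 1967.
\bibitem{manders} K.~L. Manders and L.~Adleman, ``NP-complete decision problems for binary quadratics,'' \emph{J. Comput. System Sci.}, vol.~16, 1978.
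\bibitem{aps} D.~Abreu, D.~Pearce, and E.~Stacchetti, ``Toward a theory of discounted repeated games with imperfect monitoring,'' \emph{Econometrica}, vol.~58, 1990.
\bibitem{turakainen} P.~Turakainen, ``Generalized automata and stochastic languages,'' \emph{Proc. Amer. Math. Soc.}, vol.~21, 1969.
\bibitem{dube} S.~Dube, ``Undecidable problems in fractal geometry,'' \emph{Complex Systems}, vol.~7, 1993.
\bibitem{tarski} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.
\bibitem{shapley} L.~S. Shapley, ``Stochastic games,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~39, 1953.
\end{thebibliography}

\end{document}
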